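\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx,array}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\rms}[1]{\norm{#1}_{L^2}}
\newcommand{\fro}[1]{\norm{#1}_{\mathrm F}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
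\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

\title{\bfseries Dimension-Dependent Oracle Complexity for\\ Finite-Sum Monotone Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the oracle complexity of monotone inclusions in $\R^d$ with $n$ mean-square Lipschitz components. Write $\kappa=LR/(\sqrt n\,\varepsilon)$. Zhou recently reached residual $\varepsilon$ with $\cO(n+n\kappa)$ expected oracle calls and proved this optimal for linear-span algorithms in high dimension. Under the same assumptions, we reach the same residual with $\cO(n+nd\log(1+\kappa/d))$ calls. This bound is never larger, and it is logarithmic in $1/\varepsilon$ in each dimension. We also prove that every randomized algorithm, with no span restriction, needs $\Omega(n+n\min\{\kappa,d\}+nd\log(1+\kappa/d^{15/2}))$ expected component calls. The two bounds agree up to universal constants when $\kappa\le d$ or $\kappa\ge d^8$, and up to a factor $\cO(\log d)$ in between. In particular, the dimension-free rate is optimal exactly when $\kappa=\cO(d)$. For affine components, the complexity is $\Theta(n+n\min\{\kappa,d\})$ in all regimes.
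\end{abstract}

\section{Introduction}
The subject of this paper is the inclusion
\begin{equation}\label{eq:problem}
0\in T(x):=F(x)+G(x),\qquad F(x)=\frac1n\sum_{i=1}^nF_i(x),\qquad x\in\R^d.
\end{equation}
Here the mean $F$ is monotone, the $F_i$ are $L$-Lipschitz in mean square, and $G$ is a maximally monotone operator accessed through its resolvent. Starting within distance $R$ of a solution, an algorithm must produce $y$ and $g\in G(y)$ whose residual $\norm{F(y)+g}$ is at most $\varepsilon$ on average. Our bounds are stated in terms of
\begin{equation}\label{eq:kappa}
\kappa=\frac{LR}{\sqrt n\,\varepsilon}.
\end{equation}

Cai, Alacaoglu, and Diakonikolas \cite{cad24} solved this problem with $\widetilde\cO(n+n\kappa)$ component calls. Zhou \cite{zhou26} removed the logarithms and gave a matching lower bound. That lower bound has two restrictions: it concerns linear-span algorithms, and its hard instance has dimension of order $n+n\kappa$. It therefore does not apply to problems with many more components than variables, or to problems of a given size at high accuracy.

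We improve the upper bound by using variance reduction to generate cutting planes. With $\cO(n)$ calls one can take an approximate proximal step of length $\sqrt n/L$ and verify that it separates the current point from a regularized solution with a margin. After $\cO(d\log(1+\kappa/d))$ center-of-gravity steps, the remaining problem costs only $\cO(nd)$. The total is $\cO(n+nd\log(1+\kappa/d))$.

This method pays for a pass over all components at every cut. It is natural to hope that sampling could reduce the product $nd$, and most of our work goes into showing that it cannot. A sum of Gaussian bilinear games forces $\Omega(n\min\{\kappa,d\})$ calls, and a second, nonlinear family forces the additional logarithm at high accuracy. Both bounds hold for all randomized algorithms. The first answers the question in \cite{zhou26} about unrestricted component queries, and it does so in dimension $\Theta(\kappa)$, the smallest possible order. Table~\ref{tab:main} summarizes the results. A factor of at most $\cO(\log d)$ remains between our bounds when $d\ll\kappa<d^8$.

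\begin{table}[tbp]
\centering\small
\caption{Expected component calls under Assumption~\ref{ass:main}, with $n\kappa=\sqrt n\,LR/\varepsilon$. The lower bounds require $\varepsilon\le LR/2$.}\label{tab:main}
\begin{tabularx}{\textwidth}{@{}Y l l@{}}
\toprule
Result & Component complexity & Reference\\
\midrule
Variance-reduced Halpern & $\widetilde\cO(n+n\kappa)$ & \cite{cad24}\\
Switching regularization & $\cO(n+n\kappa)$ & \cite{zhou26}\\
\textbf{Proximal localization} & $\cO(n+nd\log(1+\kappa/d))$ & \textbf{Theorem~\ref{thm:upper}}\\
\midrule
Linear-span algorithms, $d\gtrsim n+n\kappa$ & $\Omega(n+n\kappa)$ & \cite{zhou26}\\
\textbf{All algorithms, every $d$} & $\Omega(n+n\min\{\kappa,d\}+nd\log(1+\kappa/d^{15/2}))$ & \textbf{Theorem~\ref{thm:lower}}\\
\bottomrule
\end{tabularx}
\end{table}

\section{Preliminaries}
\subsection{Problem setup}
An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix, and $\fro{\cdot}$ is the Frobenius norm. We put $\rms X=(\E\norm X^2)^{1/2}$ and $J_A=(I+A)^{-1}$. The letters $c,C$ denote positive universal constants.

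We keep the hypotheses of \cite{zhou26}.

\begin{assumption}\label{ass:main}
In \eqref{eq:problem}, $F$ is monotone on $\R^d$, $G$ is maximally monotone, and
\begin{equation}\label{eq:msl}
\frac1n\sum_{i=1}^n\norm{F_i(x)-F_i(y)}^2\le L^2\norm{x-y}^2\qquad(x,y\in\R^d).
\end{equation}
Some $u^*\in\zer(F+G)$ lies within distance $R$ of the initial point $u_0$. The algorithm knows $L,R>0$.
\end{assumption}

\paragraph{Accuracy and cost.}
A component call returns one value $F_i(x)$, and a resolvent call returns one value $J_{\tau G}(x)$. Cost is the expected number of calls, and all other computation is free. Our upper bound guarantees $\rms{F(y)+g}\le\varepsilon$. Our lower bounds apply even to the weaker guarantee $\E\norm{F(y)+g}\le\varepsilon$, and they charge component calls only.

\paragraph{The base solver.}
We use the method of \cite{zhou26} as a subroutine. For a maximally monotone $G'$, the call \textsc{Base}$(G',a,\eta)$ returns $y$ and $g'\in G'(y)$ with
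\begin{equation}\label{eq:base}
\rms{F(y)+g'}\le\eta\,\dist\big(a,\zer(F+G')\big)
\end{equation}
at expected cost $\cO(n+\sqrt nL/\eta)$. Lemma~\ref{lem:base} gives the precise statement.

\subsection{Related work}
\paragraph{Variance reduction.}
Finite-sum methods for saddle points and variational inequalities were developed in \cite{pb16,am22}, among others. The closest results on the residual are those of \cite{cad24,zhou26}. None of these upper bounds improves in low dimension.

\paragraph{Cutting planes.}
The center-of-gravity method is due to Levin \cite{levin65} and Newman \cite{newman65}. Cutting planes give gap guarantees for monotone variational inequalities; see \cite{nor10} and \cite[Proposition E.12]{loginov26}. Soleymani, Farina, and Jaillet \cite{sfj26} obtain cuts from exact and inexact resolvents, with a number of calls of order $d$ times a logarithm. Our acceptance test for a cut is a relative-error condition of the kind introduced by Solodov and Svaiter \cite{ss99}. Our volume estimate uses \v{S}id\'ak's inequality \cite{sidak67} in the manner of Gluskin \cite{gluskin89}.

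\paragraph{Lower bounds.}
The finite-sum constructions in \cite{ws16,lz18,hxz24,zhou26} use a dimension that grows with $n$. For a single matrix, Braverman, Hazan, Simchowitz, and Woodworth \cite{bhsw20} used the least eigenvalue of a Wishart matrix to prove a nearly linear lower bound in $d$ for linear systems. Two-sided matrix--vector queries are treated in \cite{dem26,wf26}. From this literature we take the choice of a nearly singular Gaussian matrix and the description of its law after adaptive queries. For a sum of matrices, however, the queries can span the whole space long before the budget is spent, and we use a log-determinant argument instead. Our second construction begins with the nested-interval functions of Nemirovski and Yudin \cite{ny83}. It uses the string-guessing and random-perturbation ideas of Braun, Guzm\'an, and Pokutta \cite{bgp17} and local smoothing in the spirit of \cite{gn15}. The further step, an analogue of additive secret sharing, multiplies the lower bound by $n$ without increasing the dimension.

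\section{Algorithm and Complexity}\label{sec:algorithm}
\subsection{Regularization and the dimension threshold}
If $\kappa\le d$, the base solver already has the cost we want. For $\kappa>d$, set
\begin{equation}\label{eq:parameters}
\mu=\frac{\varepsilon}{4R},\qquad
\lambda=\frac L{\sqrt n}=4\kappa\mu,\qquad
N=\Big\lceil d\log_{3/2}\big(20(\kappa/d)^{3/2}\big)\Big\rceil .
\end{equation}
Let $G_\mu=G+\mu(I-u_0)$ and $T_\mu=F+G_\mu$, where $I-a$ is the map $x\mapsto x-a$. The operator $T_\mu$ has a unique zero $z$, and $\norm{z-u_0}\le R$. The first phase locates $z$ to within distance $Rd/\kappa$.

\subsection{A verified proximal cut}
At a point $x$, the routine \textsc{Cut}$(x)$ computes
\begin{equation}\label{eq:trial}
(y,g')=\textsc{Base}\big(G_\mu+\lambda(I-x),\,x,\,\lambda/4\big),\qquad
v=F(y)+g'-\lambda(y-x),
\end{equation}
using one full evaluation of $F(y)$. It repeats this trial with fresh randomness until
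\begin{equation}\label{eq:test}
\norm v^2\le2\lambda\ip{v}{x-y},
\end{equation}
and then returns $(y,v)$. The inclusion $v\in T_\mu(y)$ is exact. Sampling thus affects the cost of a cut but never its validity.

\subsection{Localization and the returned certificate}
Let $K_0$ be the ball of radius $2R$ about $u_0$. At step $t$, take the centroid $x_t$ of $K_{t-1}$, compute $(y_t,v_t)=\textsc{Cut}(x_t)$, and put
\begin{equation}\label{eq:bodies}
K_t=\{u\in K_{t-1}:\ip{v_t}{u-x_t}\le0\}.
\end{equation}
By strong monotonicity, $z$ belongs to the compact convex set
\begin{equation}\label{eq:candidates}
S=\big\{u:\norm{u-u_0}\le R,\ \ \ip{v_t}{y_t-u}\ge\mu\norm{y_t-u}^2\text{ for }1\le t\le N\big\}.
\end{equation}
The second phase starts the base solver at a point of $S$ and subtracts the regularizer from its certificate.

\begin{algorithm}[tbp]
\caption{\textsc{Proximal Localization}}\label{alg:main}
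\begin{algorithmic}[1]
\Require $u_0\in\R^d$, $n,L,R,\varepsilon$, and the two oracles
\If{$\kappa\le d$}
  \State \Return \textsc{Base}$(G,u_0,\varepsilon/R)$.
\EndIf
\State Define $\mu,\lambda,N$ by \eqref{eq:parameters} and let $K_0=\{u:\norm{u-u_0}\le2R\}$.
\For{$t=1,\ldots,N$}
  \State $x_t\gets$ the centroid of $K_{t-1}$; \ $(y_t,v_t)\gets\textsc{Cut}(x_t)$.
  \State Form $K_t$ by \eqref{eq:bodies}.
\EndFor
\State $a\gets$ the projection of $u_0$ onto the set $S$ in \eqref{eq:candidates}.
\State $(y,g')\gets\textsc{Base}(G_\mu,a,\lambda/(4d))$.
\State \Return $(y,g)$ with $g=g'-\mu(y-u_0)$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity guarantee}
\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:main} hold and let $\varepsilon>0$. The output of Algorithm~\ref{alg:main} satisfies $g\in G(y)$ and $\rms{F(y)+g}\le\varepsilon$. The expected total number of component and resolvent calls is at most
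\begin{equation}\label{eq:upper}
C\left(n+nd\log\Big(1+\frac{LR}{\sqrt n\,d\,\varepsilon}\Big)\right).
\end{equation}
\end{theorem}

Appendix~\ref{app:upper} contains the proof. Its main observation is that the midpoint of $a$ and $z$ satisfies every cut with margin $r=\norm{a-z}/\sqrt{8\kappa}$. Since there are only $N$ cuts, $K_N$ then has volume at least $0.95^N(cr)^d$. Comparing this with the volume lost at each step gives
\begin{equation}\label{eq:localization}
\norm{a-z}\le20R\sqrt{\kappa/d}\,(2/3)^{N/d}\le Rd/\kappa .
\end{equation}
Each cut costs $\cO(n)$, and the last call costs $\cO(nd)$.

\paragraph{Accuracy regimes.}
Because $d\log(1+\kappa/d)\le\kappa$, the bound \eqref{eq:upper} is always $\cO(n+\sqrt nLR/\varepsilon)$. It is smaller by an unbounded factor as $\kappa/d\to\infty$. Table~\ref{tab:regimes} compares it with the lower bound of the next section.

\begin{table}[tbp]
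\centering\small
\caption{Orders of the bounds in the three accuracy regimes, for $\varepsilon\le LR/2$.}\label{tab:regimes}
\begin{tabular}{@{}llll@{}}
\toprule
Regime & Upper bound of \cite{zhou26} & Theorem~\ref{thm:upper} (upper) & Theorem~\ref{thm:lower} (lower)\\
\midrule
$\kappa\le d$ & $n+n\kappa$ & $n+n\kappa$ & $n+n\kappa$\\
$d<\kappa<d^8$ & $n\kappa$ & $nd\log(1+\kappa/d)$ & $nd\log(2+\kappa/d^{15/2})$\\
$\kappa\ge d^8$ & $n\kappa$ & $nd\log(1+\kappa)$ & $nd\log(1+\kappa)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Lower Complexity Bound}\label{sec:lower}
A randomized algorithm may choose its indices, query points, stopping time, and output as arbitrary measurable functions of a random seed and the previous answers. The dimension $d$ is prescribed. All hard instances have $G=0$ and $u_0=0$.

\begin{theorem}[Lower bound in every dimension]\label{thm:lower}
Let $n,d\ge1$, $L,R>0$, and $0<\varepsilon\le LR/2$. Suppose that a randomized algorithm achieves $\E\norm{F(y)}\le\varepsilon$ with at most $M$ expected component calls on every instance of Assumption~\ref{ass:main} in $\R^d$ with $G=0$. Then
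\begin{equation}\label{eq:lower}
M\ge c\left(n+n\min\{\kappa,d\}+nd\log\Big(1+\frac{\kappa}{d^{15/2}}\Big)\right).
\end{equation}
The bound $M\ge c(n+n\min\{\kappa,d\})$ holds even if the guarantee is required only when every component is affine and monotone.
\end{theorem}

The first term is from \cite{zhou26}. The second is proved in Appendix~\ref{app:affine} and the third in Appendix~\ref{app:high}.

\paragraph{Why a sum of Gaussian games is hard.}
Take independent complex Gaussian matrices $A_i=[B_i,b_i]$ of size $p\times(p+1)$, and define skew affine operators on $\CC^p\times\CC^p\cong\R^{4p}$ by
\begin{equation}\label{eq:games}
F_i(x,y)=\sqrt n\,\big(B_i^*y,\ -(B_ix+b_i)\big).
\end{equation}
Solving this instance with $\kappa$ a large multiple of $p$ locates the kernel of $A=n^{-1/2}\sum_iA_i$. After $np/50$ queries, most of the variance of $A$ is still unobserved. Shrinking the unobserved part would lower $\E\log\det AA^*$ by order $p$. Subharmonicity turns this into a lower bound on a derivative, and Gaussian integration by parts expresses that derivative through the unqueried part of the kernel vector. That part must therefore be large.

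\paragraph{Why every bit costs a pass.}
The second family hides $J$ bits in each coordinate of the minimizer of a convex function. Finding them requires $\Omega(dJ)$ queries, even if each query reveals the function on a small cube. We tabulate a smoothed gradient on a fine grid and split every entry into $n$ Gaussian shares. Component $i$ interpolates the $i$th shares. A grid vertex reveals almost nothing until half of its shares have been read, so $q$ component calls can be simulated with $2q/n$ cube queries. The shares raise the mean-square Lipschitz constant by $\sqrt n$ times a factor independent of $n$. This is why the logarithm in \eqref{eq:lower} depends on $n$ only through $\kappa$.

\begin{corollary}[Optimality]\label{cor:optimal}
Let $0<\varepsilon\le LR/2$, and consider the worst-case expected component complexity in $\R^d$ over all randomized algorithms.
\begin{enumerate}
\item If $\kappa\le d$ or $\kappa\ge d^8$, it is $\Theta(n+nd\log(1+\kappa/d))$. Otherwise it lies between $cnd$ and $Cnd\log d$.
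\item It is $\Theta(n+\sqrt nLR/\varepsilon)$ if and only if $\kappa=\cO(d)$.
\item For affine components, it is $\Theta(n+\min\{\sqrt nLR/\varepsilon,\,nd\})$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\kappa\le d$, the quantities $d\log(1+\kappa/d)$ and $\kappa$ have the same order. For $\kappa\ge d^8$, we have $\kappa/d^{15/2}\ge\kappa^{1/16}$ and $\log(1+\kappa/d)\le16\log(1+\kappa^{1/16})$. The first two claims now follow from Theorems~\ref{thm:upper} and~\ref{thm:lower}. For the third, $n(d+1)$ calls determine an affine $F$. The base solver can then be run on the known operator with no further component calls.
\end{proof}

\section{Conclusion}
The complexity of finite-sum monotone inclusions changes its behavior at accuracy $\varepsilon\asymp LR/(\sqrt n\,d)$. For larger tolerances, the dimension-free rate is optimal among all randomized algorithms. For smaller ones, verified proximal cuts make the cost logarithmic in $1/\varepsilon$, and the factor $nd$ is unavoidable.

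We have not determined the logarithmic factor for $d\ll\kappa<d^8$, and the exponent $8$ is not optimized. The high-accuracy instances have nonmonotone components, as Assumption~\ref{ass:main} permits, so they do not settle that logarithm for monotone components. Finally, our bounds count oracle calls. Algorithm~\ref{alg:main} uses exact centroids, and we make no claim about its arithmetic cost.

\appendix
\section{Operator Facts and the Base Solver}\label{app:facts}
\subsection{Regularized operators}
The following facts are standard \cite{bc17}. Since $F$ is monotone and continuous on $\R^d$, the sum $T=F+G$ is maximally monotone. A maximally monotone operator $A$ that is $\alpha$-strongly monotone has a unique zero $z_A$, and
\begin{equation}\label{eq:errorbound}
\alpha\norm{y-z_A}\le\norm e\qquad\text{whenever }e\in A(y).
\end{equation}
The zero of $T_\mu$ is $z=J_{T/\mu}(u_0)$. The map $I-J_{T/\mu}$ is nonexpansive and sends $u^*$ to zero, which gives $\norm{z-u_0}\le R$.

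Every operator passed to \textsc{Base} has the form $G+\alpha I-b$ with $\alpha\ge0$. Its resolvent with step $\tau$ is $x\mapsto J_{\tau G/(1+\tau\alpha)}((x+\tau b)/(1+\tau\alpha))$ and costs one resolvent call.

\subsection{A scale-free form of switching regularization}
\begin{lemma}[Zhou]\label{lem:base}
Let $F$ be monotone and satisfy \eqref{eq:msl}. Let $G'$ be maximally monotone with $\zer(F+G')\ne\emptyset$. For every $a\in\R^d$ and $\eta>0$, a randomized routine \textnormal{\textsc{Base}}$(G',a,\eta)$ returns $y$ and $g'\in G'(y)$ satisfying \eqref{eq:base}. It makes at most $C(n+\sqrt nL/\eta)$ expected calls to the components and to the resolvent of $G'$. It needs no bound on the distance to a solution.
\end{lemma}
\begin{proof}
Theorem 1 of \cite{zhou26} states that, if a zero lies within distance $R'$ of the starting point, Algorithm 1 of that paper returns a pair with $\rms{F(y)+g'}\le\varepsilon'$ using $\cO(n+\sqrt nLR'/\varepsilon')$ expected calls to each oracle. The inputs $R',\varepsilon'$ enter that algorithm only through the ratio $\varepsilon'/R'$; see \cite[equation (5)]{zhou26}. Fix this ratio to be $\eta$. One and the same run then has $\rms{F(y)+g'}\le\eta R'$ for every $R'>\dist(a,\zer(F+G'))$. Take the infimum over $R'$.
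\end{proof}

\section{Proof of the Upper Bound}\label{app:upper}
If $\kappa\le d$, Lemma~\ref{lem:base} gives residual $\varepsilon$ at cost $C(n+n\kappa)$, and $\kappa\le d\log_2(1+\kappa/d)$. Assume from now on that $\kappa>d$.

\subsection{The cost of a cut}
\begin{lemma}\label{lem:cut}
For every $x$, \textnormal{\textsc{Cut}}$(x)$ terminates almost surely and has expected cost $\cO(n)$.
\end{lemma}
\begin{proof}
Let $\bar x$ be the zero of $T_\mu+\lambda(I-x)$. In a trial \eqref{eq:trial}, put $e=F(y)+g'=v-\lambda(x-y)$. Expanding $\norm e^2$ shows that \eqref{eq:test} is equivalent to $\norm e\le\lambda\norm{x-y}$.

Lemma~\ref{lem:base} gives $\rms e\le\lambda\norm{x-\bar x}/4$. By Markov's inequality, $\norm e\le\lambda\norm{x-\bar x}/2$ with probability at least $3/4$. On that event, \eqref{eq:errorbound} yields
\[
\lambda\norm{x-y}\ge\lambda\norm{x-\bar x}-\lambda\norm{y-\bar x}\ge2\norm e-\norm e,
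\]
and the trial is accepted. A trial has expected cost $\cO(n+\sqrt nL/\lambda)=\cO(n)$. Trial $j$ takes place with probability at most $4^{1-j}$ and uses fresh randomness. Summing over $j$ proves the claim.
\end{proof}

\subsection{The localization estimate}
We use two classical inequalities. Gr\"unbaum's theorem \cite{grunbaum60} says that a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. \v{S}id\'ak's inequality \cite{sidak67} says that centered jointly Gaussian variables satisfy $\Prob(|X_j|\le r\text{ for all }j)\ge\prod_j\Prob(|X_j|\le r)$.

\begin{lemma}\label{lem:localization}
On every run, each $a\in S$ satisfies \eqref{eq:localization}.
\end{lemma}
\begin{proof}
If some $v_t=0$, then $S=\{y_t\}=\{z\}$. We may thus assume that all $v_t\ne0$ and that $D=\norm{a-z}>0$. Let $w=(a+z)/2$. Averaging the constraints \eqref{eq:candidates} for $a$ and $z$ gives
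\[
\ip{v_t}{y_t-w}\ge\frac\mu2\big(\norm{y_t-a}^2+\norm{y_t-z}^2\big)\ge\frac{\mu D^2}4 .
\]
Adding \eqref{eq:test}, we obtain
\[
\ip{v_t}{x_t-w}\ge\frac{\norm{v_t}^2}{2\lambda}+\frac{\mu D^2}4\ge r\norm{v_t},
\qquad r:=D\sqrt{\frac{\mu}{2\lambda}}=\frac D{\sqrt{8\kappa}} .
\]
Consider the polytope
\[
P=\big\{\xi:\norm\xi_\infty\le r,\ \ |\ip{v_t}{\xi}|\le r\norm{v_t}\text{ for }1\le t\le N\big\}.
\]
Every point of $w+P$ satisfies all the cuts. Also $\norm{w-u_0}\le R$, and $r\sqrt d\le R$ because $D\le2R$ and $\kappa>d$. Hence $w+P\subseteq K_N$.

Under $\mathcal N(0,(r/2)^2I)$, each of the $N+d$ slabs defining $P$ has probability at least $0.95$, and the density is at most $(2\pi)^{-d/2}(r/2)^{-d}$. The unit ball has volume at most $(2\pi e/d)^{d/2}$. The two quoted inequalities therefore give
\[
0.95^{N+d}(2\pi)^{d/2}(r/2)^d\le\vol P\le\vol K_N\le(1-1/e)^N(2R)^d(2\pi e/d)^{d/2}.
\]
Since $0.95/(1-1/e)>3/2$ and $4\sqrt e/0.95<7$, it follows that $r\le7R\,d^{-1/2}(2/3)^{N/d}$. Multiplying by $\sqrt{8\kappa}$ gives the first inequality in \eqref{eq:localization}. The choice of $N$ gives the second.
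\end{proof}

\subsection{The residual and the oracle count}
In the last call, let $v=F(y)+g'\in T_\mu(y)$. Applying Lemma~\ref{lem:base} conditionally on $a$, and then Lemma~\ref{lem:localization}, we get
\[
\rms v\le\frac\lambda{4d}\cdot\frac{Rd}\kappa=\frac\varepsilon4 .
\]
The returned $g$ lies in $G(y)$, and $F(y)+g=v-\mu(y-u_0)$. By \eqref{eq:errorbound},
\[
\norm{F(y)+g}\le\norm v+\mu\norm{y-z}+\mu\norm{z-u_0}\le2\norm v+\varepsilon/4 .
\]
Thus $\rms{F(y)+g}\le3\varepsilon/4$.

The cuts have expected cost $\cO(nN)$, and the last call has expected cost $\cO(nd)$. For $\kappa>d$, both are $\cO(nd\log(1+\kappa/d))$. This proves Theorem~\ref{thm:upper}.

\section{Proof of the Affine Lower Bound}\label{app:affine}
\subsection{Reductions and the additive term}\label{app:reductions}
With $G=0$, resolvent calls carry no information. We regard the rules of an algorithm as defined on all transcripts, extending them arbitrarily where necessary.

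Replacing $F_i(x)$ by $\alpha F_i(x/\beta)$ changes $(L,R,\varepsilon)$ to $(\alpha L/\beta,\beta R,\alpha\varepsilon)$. For given $n$ and $d$, the complexity therefore depends only on $\kappa$, and it is nondecreasing in $\kappa$. It is also nondecreasing in $d$, since a component can be extended by $(x,x')\mapsto(F_i(x),0)$. These operations preserve affine monotone components.

For $\varepsilon\le LR/2$, it is shown in \cite[Appendix C.2]{zhou26} that
\begin{equation}\label{eq:additive}
M\ge n/4 .
\end{equation}
That argument applies to all randomized algorithms. It uses the affine monotone scalar components $F_i(x)=Lx\pm nLR\,\mathbf 1_{\{i=i_0\}}$ with a hidden index $i_0$ and a hidden sign.

\subsection{Adaptive queries to a Gaussian sum}
A standard complex Gaussian has independent $\mathcal N(0,1/2)$ real and imaginary parts. Let $A_1,\ldots,A_n\in\CC^{p\times(p+1)}$ have independent entries of this kind. Then $A=n^{-1/2}\sum_iA_i$ has the same law as $A_1$. Almost surely its kernel is spanned by a unit vector $v$.

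A \emph{product query} $(i,w,y)$ returns $(A_iw,A_i^*y)$. Consider a randomized procedure that makes at most $q$ such queries, padded to exactly $q$ with zero vectors. Let $\cF$ be generated by its seed and transcript. Let $P_i$ be the projector onto the orthogonal complement of all vectors $w$ submitted with index $i$. Define $Q_i$ in the same way from the vectors $y$.

\begin{lemma}\label{lem:posterior}
Write $A=\bar A+Z$ with $\bar A=\E[A\mid\cF]$. Given $\cF$, the matrix $Z$ has the law of $n^{-1/2}\sum_iQ_iW_iP_i$, where the $W_i$ are independent standard complex Gaussian matrices. Moreover, $\E\fro{\bar A}^2\le3pq/n$.
\end{lemma}
\begin{proof}
Suppose that, given the past, the tuple $(A_i)_i$ is a known tuple plus a standard Gaussian on a subspace $\mathcal K$. This is true initially with $\mathcal K$ the whole space. The next query applies a real-linear map determined by the past. Let $\mathcal K'$ be the intersection of $\mathcal K$ with its kernel. The answer reveals exactly the part of the Gaussian orthogonal to $\mathcal K'$, and the part in $\mathcal K'$ is independent of it. By induction, the description holds at the end with
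\[
\mathcal K=\{(H_i)_i:H_i=Q_iH_iP_i\text{ for all }i\}.
\]
The orthogonal projection onto this space is $H_i\mapsto Q_iH_iP_i$, which proves the first claim.

Each query imposes at most $2p+1\le3p$ complex linear conditions on $\mathcal K$. Hence
\[
\E[\fro Z^2\mid\cF]=\frac{\dim_\CC\mathcal K}n\ge p(p+1)-\frac{3pq}n .
\]
Now use $\E\fro{\bar A}^2+\E\fro Z^2=p(p+1)$.
\end{proof}

\subsection{The log-determinant argument}
\begin{lemma}[The kernel stays hidden]\label{lem:kernel}
If $q\le np/50$, then $\omega:=\frac1n\sum_i\norm{P_iv}^2$ satisfies $\E\omega\ge1/202$.
\end{lemma}
\begin{proof}
Fix $0<\eta\le0.01$. For $X\in\CC^{p\times(p+1)}$, put
\begin{gather*}
\phi(X)=\log\det(XX^*+\eta I),\qquad \Gamma_X=(XX^*+\eta I)^{-1},\\
\Pi_X=I-X^*\Gamma_XX=\eta(X^*X+\eta I)^{-1}.
\end{gather*}
The first and second derivatives of $\phi$ are bounded, which justifies the differentiations under expectations below. For $\zeta\in\CC$, direct differentiation gives
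\[
\cL(X;H):=\partial_\zeta\partial_{\bar\zeta}\,\phi(X+\zeta H)\big|_{\zeta=0}
=\tr(\Gamma_XHH^*)-\tr(\Gamma_XHX^*\Gamma_XXH^*)=\tr(\Gamma_XH\Pi_XH^*)\ge0 .
\]
In terms of the real Hessian,
\begin{equation}\label{eq:levi}
D^2\phi(X)[H,H]+D^2\phi(X)[\mathrm iH,\mathrm iH]=4\cL(X;H).
\end{equation}

Define $\Phi(\zeta)=\E\phi(\bar A+\zeta Z)$. By \eqref{eq:levi}, $\Phi$ is subharmonic. It is radial because the conditional law of $Z$ is invariant under multiplication by unit complex numbers. Writing the Laplacian in polar coordinates shows that $s\Phi'(s)$ is nondecreasing for real $s>0$. Consequently
\begin{equation}\label{eq:logconvex}
\Phi(1)-\Phi(1/6)\le\Phi'(1)\log6 .
\end{equation}

\emph{A lower bound on $\Phi'(1)$.}
By Gram--Schmidt on the rows, $\det AA^*$ is a product of unit-scale gamma variables $\gamma_2,\ldots,\gamma_{p+1}$, where $\gamma_j$ has shape $j$. Jensen's inequality gives $\E\log\gamma_j\ge-\log\E\gamma_j^{-1}=\log(j-1)$. Thus
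\[
\Phi(1)\ge\log p!\ge p\log p-p .
\]
On the other hand, Lemma~\ref{lem:posterior} gives
\[
\E\fro{\bar A+Z/6}^2\le\frac{3p^2}{50}+\frac{p(p+1)}{36}\le0.12\,p^2 .
\]
The arithmetic--geometric mean inequality for the eigenvalues, followed by Jensen's inequality, yields
\[
\Phi(1/6)\le p\log(\eta+0.12\,p)\le p\log(0.13\,p)\le p\log p-2p .
\]
Since $\log6<2$, \eqref{eq:logconvex} implies $\Phi'(1)\ge p/2$.

\emph{An upper bound on $\Phi'(1)$.}
Let $Z'$ be a conditionally independent copy of $Z$ given $\cF$. Apply Gaussian integration by parts conditionally on $\cF$. Then use \eqref{eq:levi} and the fact that $Z'$ and $\mathrm iZ'$ have the same conditional law:
\[
\Phi'(1)=\E\,D\phi(A)[Z]=\E\,D^2\phi(A)[Z',Z']=2\,\E\cL(A;Z').
\]
For a fixed square matrix $V$, we have $\E W_iVW_i^*=(\tr V)I$ and $\E W_iVW_j^*=0$ for $i\ne j$. Averaging over $Z'$ therefore gives
\[
\Phi'(1)=\frac2n\sum_i\E\big[\tr(Q_i\Gamma_A)\tr(P_i\Pi_A)\big]
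\le2\,\E\Big[Y\cdot\frac1n\sum_i\tr(P_i\Pi_A)\Big],\qquad Y:=\tr(AA^*)^{-1}.
\]

\emph{Passing to the limit.}
The $j$th diagonal entry of $(AA^*)^{-1}$ is the inverse squared distance from row $j$ to the span of the other $p-1$ rows. It has the law of $1/\gamma_2$. As $\E\gamma_2^{-3/2}=\sqrt\pi$, Minkowski's inequality gives $\norm Y_{L^{3/2}}\le\pi^{1/3}p$.

Let $\eta\downarrow0$. Then $\Pi_A\to vv^*$, and the last integrand is bounded by $(p+1)Y$. Dominated convergence and H\"older's inequality give
\[
p/4\le\E[Y\omega]\le\pi^{1/3}p\,(\E\omega^3)^{1/3}.
\]
Since $0\le\omega\le1$, we conclude that $\E\omega\ge\E\omega^3\ge1/(64\pi)>1/202$.
\end{proof}

\subsection{From the kernel to the residual}
Write $A_i=[B_i,b_i]$ and $A=[B,b]$, separating the last column. Define $F_i$ by \eqref{eq:games}, and equip $\CC^p\times\CC^p$ with the real part of the Hermitian inner product. The linear part of each $F_i$ is skew, so $F_i$ is monotone. The mean is $F(x,y)=(B^*y,-(Bx+b))$, and \eqref{eq:msl} holds whenever $L^2\ge\sum_i\norm{B_i}^2$. Almost surely the unique root is $(x_\star,0)$ with $x_\star=-B^{-1}b$, and
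\[
v=v_{p+1}(x_\star,1),\qquad|v_{p+1}|^2=\frac1{1+\norm{x_\star}^2}.
\]

We need three standard estimates.
\begin{itemize}
\item $\E\norm{B_i}^2\le10p$. Indeed, the norm of a real $p\times p$ standard Gaussian matrix has mean at most $2\sqrt p$ and variance at most one \cite{ds01}.
\item By unitary invariance, $|v_{p+1}|^2$ has the $\mathrm{Beta}(1,p)$ law. Thus $\Prob(|v_{p+1}|^2<t)\le pt$ and $\E|v_{p+1}|^2\le1/p$.
\item $\Prob(\lambda_{\min}(BB^*)\ge t)=e^{-pt}$ for $t\ge0$ \cite{edelman88}.
\end{itemize}
Put $\delta=1/2000$. With probability at least $1-4\delta$,
\begin{equation}\label{eq:good}
\sum_i\norm{B_i}^2\le\frac{10np}\delta,\qquad
\frac\delta p\le|v_{p+1}|^2\le\frac1{\delta p},\qquad
\norm{B^{-1}}^2\le\frac p\delta .
\end{equation}
On this event, Assumption~\ref{ass:main} holds with $L^2=10np/\delta$ and $R^2=p/\delta$. Take $\varepsilon=\delta^3$, so that $\kappa=\sqrt{10}\,p/\delta^4$.

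\begin{lemma}\label{lem:affine}
For $p\ge100$ and these parameters, every algorithm that is correct on affine monotone components in $\R^{4p}$ has $M\ge\delta np/100$.
\end{lemma}
\begin{proof}
Suppose that $M<\delta np/100$. A component call at $(x,y)$ can be answered by the product query $(i,(x,1),y)$. Run the algorithm for at most $np/100$ calls. Let $(\hat x,\hat y)$ be its output, or zero if it has not finished. Then make the $n$ further queries $(i,(\hat x,1),0)$. The total is at most $np/50$, and now $P_i(\hat x,1)=0$ for every $i$.

On each instance satisfying \eqref{eq:good}, Markov's inequality shows that, with probability at least $1-2\delta$, the algorithm finishes in time and has residual at most $\delta^2$. In that case, for all $i$,
\[
\norm{P_iv}=|v_{p+1}|\,\norm{P_i(x_\star-\hat x,0)}
\le|v_{p+1}|\,\norm{B^{-1}}\,\norm{B\hat x+b}\le\delta .
\]
Hence $\E\omega\le6\delta+\delta^2<1/202$, contradicting Lemma~\ref{lem:kernel}.
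\end{proof}

For general $\kappa$ and $d$, choose $p=\lfloor\min\{d,\delta^4\kappa\}/4\rfloor$. If $p\ge100$, Lemma~\ref{lem:affine} and the reductions in Appendix~\ref{app:reductions} give $M\ge cn\min\{\kappa,d\}$. If $p<100$, then $\min\{\kappa,d\}\le C$ and \eqref{eq:additive} gives the same conclusion. Thus, on affine monotone components,
\begin{equation}\label{eq:affine-lower}
M\ge c\big(n+n\min\{\kappa,d\}\big).
\end{equation}

\section{Proof of the High-Accuracy Lower Bound}\label{app:high}
Fix an integer $J\ge1$ such that $m:=dJ\ge200$. The following parameters are local to this appendix:
\begin{equation}\label{eq:high-parameters}
\rho=32^{-J},\quad \Delta=\frac\rho{4m},\quad r=\frac\Delta8,\quad
\mu=\frac\rho{4d},\quad h=\frac{\mu r^2}{C_0d^{3/2}},\quad \sigma=2\sqrt{ndm}.
\end{equation}
The universal constant $C_0\ge1$ is fixed in \eqref{eq:smooth}. Note that $h\le r$.

\subsection{A convex function with hidden bits}
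For $1\le j\le d$ and $1\le l\le J$, draw a uniform sign $\theta_{j,l}$ and a uniform offset $\beta_{j,l}\in[1/2,3/4]$, all independently. Define
\[
c_{j,l}=\sum_{s=1}^l\theta_{j,s}4^{-s},\qquad
f_{j,l}(x)=8^{-l}\big(|x_j-c_{j,l}|-\beta_{j,l}4^{-l}\big),\qquad
f=\max_{j,l}f_{j,l},
\]
with $c_{j,0}=0$. We call the $m$ functions $f_{j,l}$ \emph{pieces}. They are convex and $1$-Lipschitz for $\norm\cdot_\infty$. Since $|c_{j,J}-c_{j,l}|\le4^{-l}/3$, the point $c_\star=(c_{j,J})_j$ satisfies
\begin{equation}\label{eq:center}
f(c_\star)\le-\rho/6,\qquad\norm{c_\star}^2\le d/9 .
\end{equation}
The \emph{piece oracle}, called at $x$, returns $(j,l,c_{j,l},\beta_{j,l})$ for every piece with $f_{j,l}(x)\ge f(x)-\Delta$. On the cube of $\ell_\infty$ radius $\Delta/2$ about $x$, the function $f$ equals the maximum of the returned pieces.

\begin{lemma}\label{lem:bits}
A randomized procedure that makes at most $q$ calls to the piece oracle outputs a point with $f\le0$ with probability at most $4(q+1)/m$.
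\end{lemma}
\begin{proof}
Fix the seed. Pad the procedure to $q$ calls and append one call at its output. Denote the query points by $x^1,\ldots,x^{q+1}$, and let $D$ be the number of distinct pieces ever returned.

\emph{Few pieces are returned.}
For a piece $\pi$, let $f_{-\pi}$ be the maximum of the other pieces. If $\pi$ is first returned at call $t$, then either it is the unique maximizer at $x^t$, or
\begin{equation}\label{eq:tie}
f_{-\pi}(x^t)-\Delta\le f_\pi(x^t)\le f_{-\pi}(x^t).
\end{equation}
The first case accounts for at most $q+1$ pieces.

For the second, let $x^{t,\pi}$ be the $t$th query when the procedure is run with $\pi$ deleted from $f$. If $\pi$ is not returned before call $t$, the two runs have received the same answers, so $x^t=x^{t,\pi}$. Neither $x^{t,\pi}$ nor $f_{-\pi}$ depends on $\beta_\pi$. Given all other variables, $f_\pi(x^{t,\pi})$ is uniform on an interval of length at least $\rho/4$. Thus \eqref{eq:tie} holds at $x^{t,\pi}$ with probability at most $4\Delta/\rho=1/m$. Summing over $\pi$ and $t$ gives
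\begin{equation}\label{eq:few}
\E D\le2(q+1).
\end{equation}

\emph{Success requires many pieces.}
Now condition on all offsets. We compute the oracle's answers while exposing the signs one at a time, in increasing order of $l$ within each coordinate. A piece is \emph{known} once its sign has been exposed. At a query $x$, let $V$ be the current maximum of the known pieces at $x$, with $V=-\infty$ if there are none. If coordinate $j$ has a first unexposed level $l$, put
\[
U_j=8^{-l}\big(|x_j-c_{j,l-1}|+(1-\beta_{j,l})4^{-l}\big)>0 .
\]
The triangle inequality gives $f_{j,l}(x)\le U_j$. For $s>l$,
\[
f_{j,s}(x)\le8^{-l-1}\big(|x_j-c_{j,l-1}|+\tfrac43\,4^{-l}\big)\le U_j .
\]
Call the exposure of $\theta_{j,l}$ a \emph{hit} if $\theta_{j,l}=-\operatorname{sign}(x_j-c_{j,l-1})$, where $\operatorname{sign}0=1$. At a hit, $f_{j,l}(x)=U_j$.

As long as some unfinished coordinate has $U_j\ge V-\Delta$, expose the next sign of a coordinate with the largest $U_j$, and update $V$ and $U_j$. When this process stops, all unknown pieces lie below $V-\Delta$. The oracle's answer, and hence the next query, is then determined by the exposed signs. It follows that each exposure is a hit with conditional probability $1/2$.

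Just before any exposure, $f(x)\le\max\{V,U_j\}\le U_j+\Delta$. A piece exposed with a hit is therefore returned at that call, and the total number of hits is at most $D$. By \eqref{eq:few}, the expected number of exposures is at most $2\E D\le4(q+1)$.

Finally, if $f(x^{q+1})\le0$, then $V\le0<U_j$ throughout the last call. All $m$ signs are then exposed. Markov's inequality completes the proof.
\end{proof}

\subsection{A monotone operator determined by grid values}
Fix a smooth probability density supported in $[-1,1]$, and let $\xi\in\R^d$ have independent coordinates with this density. Put $\tilde f(x)=\E_\xi f(x+r\xi)$ and $H=\nabla\tilde f$. The function $\tilde f$ is smooth and convex, and $|\tilde f-f|\le r$. Since $\norm{\nabla f}\le1$ almost everywhere, differentiating the kernel gives a universal $C_0\ge1$ such that, for all $j,j'$,
\begin{equation}\label{eq:smooth}
\norm H\le1,\qquad\norm{\partial_jH}\le C_0/r,\qquad\norm{\partial_j\partial_{j'}H}\le C_0/r^2 .
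\end{equation}
As $h+r<\Delta/2$, a call to the piece oracle at $x$ determines $H$ at all points within $\ell_\infty$ distance $h$ of $x$.

We use the Freudenthal triangulation of $\R^d$ with vertex set $h\mathbb Z^d$. The vertices of a simplex are obtained from a grid point $v_0$ by adding $he_1,\ldots,he_d$ successively in some order. Each simplex has $d+1$ vertices and $\ell_\infty$ diameter $h$. For a vector-valued function $Y$ on the grid, let $\cI Y$ be its continuous piecewise affine interpolant. On a simplex, column $j$ of the Jacobian of $\cI Y$ is
\begin{equation}\label{eq:column}
\big(Y(v+he_j)-Y(v)\big)/h,
\end{equation}
where $[v,v+he_j]$ is an edge of that simplex. Define
\[
F(x)=\cI H(x)+2\mu x .
\]

\begin{lemma}\label{lem:mean}
The operator $F$ is $\mu$-strongly monotone. If $\norm{F(x)}\le\rho/(8\sqrt d)$, then $f(x)\le0$ and $\norm x\le\sqrt d$. In particular, the zero of $F$ has norm at most $\sqrt d$.
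\end{lemma}
\begin{proof}
For $Y=H$, the vector \eqref{eq:column} is an average of $\partial_jH$ along an edge. By \eqref{eq:smooth}, it is within $C_0dh/r^2$ of $\partial_jH(v_0)$. The Jacobian of $\cI H$ on the simplex is therefore within Frobenius distance $C_0d^{3/2}h/r^2=\mu$ of $\nabla^2\tilde f(v_0)\succeq0$. Integrating along segments shows that $F$ is $\mu$-strongly monotone. Being continuous, it has a unique zero.

Next, $\norm{\cI H-H}\le C_0dh/r=\mu r/\sqrt d\le\rho/(8\sqrt d)$ everywhere. The function $\Psi=\tilde f+\mu\norm\cdot^2$ is $2\mu$-strongly convex, and the hypothesis on $x$ gives $\norm{\nabla\Psi(x)}\le\rho/(4\sqrt d)$. Hence
\[
\Psi(x)\le\Psi(c_\star)+\frac{\norm{\nabla\Psi(x)}^2}{4\mu}\le\Psi(c_\star)+\frac\rho{16}.
\]
Using \eqref{eq:center} and $2r\le\rho/16$, we find
\[
f(x)\le-\frac\rho6+2r+\frac\rho{36}+\frac\rho{16}<0 .
\]
In particular $f_{j,1}(x)\le0$ for each $j$, which forces $|x_j|\le1$.
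\end{proof}

\subsection{Splitting the operator into shares}
At each grid vertex $v$, draw $\xi_{1,v},\ldots,\xi_{n,v}\sim\mathcal N(0,I_d)$, all independent of each other and of $f$. Put
\[
Y_i^0(v)=H(v)+\sigma\Big(\xi_{i,v}-\frac1n\sum_{i'}\xi_{i',v}\Big).
\]
Call $v$ \emph{bad} if $\sum_i\norm{\xi_{i,v}}^2>8nm$. Chernoff's bound gives
\begin{equation}\label{eq:bad}
\Prob(v\text{ is bad})\le2^{nd/2}e^{-2nm}\le e^{-nm}.
\end{equation}
Set $Y_i(v)=H(v)$ at bad vertices and $Y_i(v)=Y_i^0(v)$ elsewhere. The components are
\begin{equation}\label{eq:shares}
F_i(x)=\cI Y_i(x)+2\mu x .
\end{equation}

Their mean is $F$ for every realization. At every vertex, $\frac1n\sum_i\norm{Y_i(v)}^2\le1+8m\sigma^2\le9m\sigma^2$. By \eqref{eq:column}, the Jacobian of the stacked map $n^{-1/2}(\cI Y_i)_i$ has Frobenius norm at most $6\sigma\sqrt{dm}/h$ on every simplex. Together with Lemma~\ref{lem:mean}, this shows that every realization satisfies Assumption~\ref{ass:main} with
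\[
L=\frac{7\sigma\sqrt{dm}}h=\frac{14\sqrt n\,dm}h,\qquad R=\sqrt d .
\]
Take $\varepsilon=\rho/(32\sqrt d)$. Substituting \eqref{eq:high-parameters}, we obtain
\begin{equation}\label{eq:high-kappa}
\kappa=\frac{448\,d^2m}{h\rho}\le Cd^{9/2}m^3\rho^{-4}=Cd^{15/2}J^32^{20J}\le C_1d^{15/2}2^{23J}
\end{equation}
for a universal $C_1\ge1$.

\subsection{Simulation by the piece oracle}
\begin{lemma}\label{lem:simulation}
On the random instance \eqref{eq:shares}, a randomized algorithm that makes at most $q\le nm/100$ component calls outputs a point with $f\le0$ with probability at most $0.22$.
\end{lemma}
\begin{proof}
To answer a call $(i,x)$, select by a fixed rule a simplex containing $x$, and read the entries $Y_i(v)$ at its vertices. Entries that have already been read are reused. At most $(d+1)q\le dnm/50$ entries are read in all. We change the experiment in two steps.

\emph{Removing the truncation.}
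First replace $Y_i$ by $Y_i^0$. The two runs agree until a bad vertex is read. When a vertex is visited for the first time, its Gaussian vectors are independent of the past. By \eqref{eq:bad}, the runs differ with probability at most $(nm)^2e^{-nm}/50\le0.02$.

Given $f$, the tuples $(Y_i^0(v))_i$ are independent across vertices. Each has the law of $n$ independent $\mathcal N(0,\sigma^2I)$ vectors conditioned to have sum $nH(v)$. Suppose that $s$ entries at $v$ have been read and that their sum is $\Sigma$. Given $f$ and the past, any further entry at $v$ has law
\begin{equation}\label{eq:next-share}
\mathcal N\Big(\frac{nH(v)-\Sigma}{n-s},\ \sigma^2\,\frac{n-s-1}{n-s}\,I\Big).
\end{equation}

\emph{Removing the signal from early reads.}
Call the read \emph{light} if $s+1\le n/2$ and \emph{heavy} otherwise. In the final experiment, draw light reads from \eqref{eq:next-share} with $H(v)$ replaced by zero. Draw heavy reads from \eqref{eq:next-share} as written.

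For a light read, $n-s\ge n/2+1\ge2$. The mean changes by at most $2$, and the variance in each coordinate is at least $\sigma^2/2$. The relative entropy between the two conditional laws is thus at most $4/\sigma^2$. For a heavy read, the conditional laws coincide. By the chain rule, for every fixed $f$ and seed, the relative entropy between the two sequences of reads is at most
\[
\frac{dnm}{50}\cdot\frac4{\sigma^2}=\frac1{50}.
\]
By Pinsker's inequality, the success probability changes by at most $0.1$.

\emph{Counting oracle calls.}
The final experiment uses $H(v)$ only at heavy reads, so it can be run with the piece oracle. At a heavy read, check whether an earlier oracle call was made within $\ell_\infty$ distance $h$ of $v$. If so, $H(v)$ is already determined. If not, call the oracle at $v$.

Each called vertex belongs to the selected simplices of more than $n/2$ component calls. Distinct called vertices are more than $h$ apart in $\ell_\infty$, so no simplex contains two of them. There are therefore at most $2q/n\le m/50$ oracle calls. By Lemma~\ref{lem:bits} and $m\ge200$, the final experiment succeeds with probability at most $4(m/50+1)/m\le0.1$. Adding the two errors gives $0.22$.
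\end{proof}

\subsection{Expected budgets and the final bound}
Suppose that an algorithm is correct for the parameters above and has $M\le nm/400$. On every realization, Markov's inequality shows that, with probability at least $1/2$, it stops within $nm/100$ calls and has residual at most $4\varepsilon=\rho/(8\sqrt d)$. By Lemma~\ref{lem:mean}, its output then has $f\le0$. Truncating the algorithm at that budget contradicts Lemma~\ref{lem:simulation}. Hence $M>ndJ/400$.

Now let $n,d,L,R,\varepsilon$ be as in Theorem~\ref{thm:lower}. If $\kappa\ge2^{23}C_1d^{15/2}$, choose
\[
J=\Big\lfloor\frac1{23}\log_2\frac\kappa{C_1d^{15/2}}\Big\rfloor\ge1 .
\]
Then $J\ge c\log(1+\kappa/d^{15/2})$. If $dJ\ge200$, the preceding paragraph, \eqref{eq:high-kappa}, and monotonicity in $\kappa$ give $M\ge ndJ/400$. If $dJ<200$, then \eqref{eq:additive} gives $M\ge ndJ/800$.

If instead $\kappa<2^{23}C_1d^{15/2}$, then $d\log(1+\kappa/d^{15/2})\le C\min\{\kappa,d\}$, and \eqref{eq:affine-lower} applies. In all cases,
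\[
M\ge c\,nd\log\big(1+\kappa/d^{15/2}\big).
\]
Averaging this inequality with \eqref{eq:affine-lower} proves Theorem~\ref{thm:lower}.

\end{document}
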